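# The Maximum $k$-plex Problem on Hypercube Complements: A Sharp Sparsity Threshold for Branch-and-Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies branch-and-cut for the maximum $k$-plex problem on the complement of the $n$-cube, the graph on $N=2^n$ vertices behind the DIMACS instances *hamming$n$-2*. Fix $k\ge2$, put $\sigma=2^{(k-1)^2+1}$, and start from the integer program of Balasundaram, Butenko, Hicks and Sachdeva. We prove that, as $n\to\infty$, the smallest branch-and-cut tree whose cuts and disjunctions have fewer than $\sigma$ nonzero coefficients has $2^{\Theta(N\log\log N/\log^2N)}$ nodes. An exponent of this order is already attained with no cuts at all. If cuts may have $\sigma$ nonzero coefficients, one node suffices. The cuts responsible come from Huang's theorem on induced subgraphs of cubes, and we show that they induce facets of the $k$-plex polytope.

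*keywords:* maximum $k$-plex problem; branch-and-cut; sparse cutting planes; facets; hypercube

## 1 Introduction

A cohesive group in a social network is rarely a perfect clique. The $k$-plex model of Seidman and Foster [1978] allows each member to be a stranger to at most $k-1$ others. Balasundaram et al. [2006] brought the search for a largest $k$-plex into mathematical programming (see also [Balasundaram et al., 2011]). They gave a compact formulation, three families of valid inequalities and a branch-and-cut algorithm. Their co-$k$-plex inequalities induce facets for $k=2$ but need not do so for $k\ge3$, and they called for new facets and for a stronger algorithm.

One family in their experiments stands out. On *hamming8-2* and *hamming10-2*, the algorithm finds a maximum clique and proves its optimality in under a second. For $k=2$ it stops after three hours with the optimum in $[128,130]$ and $[512,534]$, respectively. These graphs are complements of hypercubes. It is natural to ask how much could be gained on them by better branching rules, or by further inequalities derived from small subgraphs.

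We answer this question for every fixed $k\ge2$, as the number $N$ of vertices grows. The answer depends on the number
$$\sigma=2^{(k-1)^2+1},$$
which equals $4$, $32$, $1024$ and $131072$ for $k=2,3,4,5$. Suppose that an algorithm is given an optimal solution, and may use all locally valid cuts and all disjunctions with fewer than $\sigma$ nonzero coefficients. It still needs
$$2^{\Omega(N\log\log N/\log^2N)}$$
nodes. We construct a tree of matching size, up to the constant in the exponent, that branches on single variables and uses no cuts. Thus all sparse cuts together improve the exponent by at most a constant factor. In contrast, one family of facets with exactly $\sigma$ nonzero coefficients solves the problem at the root.

Exponential lower bounds for enumerative methods go back to Jeroslow [1974] and Chvátal [1977], and Dey et al. [2023] obtain such bounds for general disjunctions. The strength of sparse cuts is studied by Dey et al. [2015]. Closest to our work, Basu et al. [2022, 2023] separate cutting planes from branching on stable set instances, and dense disjunctions from sparse ones. Their instances are chosen to produce the separation. Here the instances are a standard benchmark family, the same for every $k$, and we determine both the exact sparsity threshold and the order of the exponent below it. Polyhedral results for $k=2$ appear in [McClosky and Hicks, 2009, Dupont-Bouillard et al., 2025]. We know of no earlier bounds on the size of branch-and-cut trees for $k$-plexes in these graphs.

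The optimal value of our instances and the validity of the decisive inequalities follow at once from the theorem of Huang [2019], and we claim neither as new. Our contributions are the facet property, the proof that nothing sparser can replace these inequalities, and the two matching bounds on tree size.

**Organization.** Section 2 fixes notation and the model of branch-and-cut. Section 3 contains the polyhedral results, and Section 4 proves the bounds on tree size. Section 5 applies them to the inequalities and algorithm of Balasundaram et al. [2006]. Section 6 lists open questions.

## 2 Definitions, Notations, and Background

Let $V=\{0,1\}^n$ and $N=2^n$. The cube $Q_n$ joins two vertices of $V$ if they differ in exactly one coordinate, called the *direction* of the edge. Its complement is denoted by $H_n$. Unless stated otherwise, edges, neighbors, degrees and distances refer to $Q_n$. We write $\Gamma(v)$ for the set of neighbors of $v$, and $\Gamma(B)=\bigcup_{v\in B}\Gamma(v)$. A *subcube* of codimension $j$, or dimension $n-j$, is obtained by prescribing $j$ coordinates.

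The characteristic vector of $W\subseteq V$ is $\mathbf 1_W$, with $\mathbf 1=\mathbf 1_V$, and $x(W)=\sum_{v\in W}x_v$. Vectors in $\mathbb R^V$ are also viewed as functions and multiplied pointwise. The parity function is $\chi(v)=(-1)^{v_1+\dots+v_n}$. The *support* of a vector or an inequality is the set of vertices with nonzero coefficient.

Throughout, $k\ge2$ and
$$d=k-1,\qquad r=d^2+1,\qquad \sigma=2^r,\qquad n\ge r.$$

**Definition 1** *A set $S\subseteq V$ is a $k$-plex of $H_n$ if $Q_n[S]$ has maximum degree at most $d$.*

This is the usual definition, expressed in the complement graph. For $H_n$, the formulation of Balasundaram et al. [2006] reads

$$\omega_k(H_n)=\max\ x(V)\tag{1}$$

subject to:

$$x(\Gamma(v))\le d\,x_v+n(1-x_v)\quad\forall v\in V,\tag{2}$$

$$x_v\in\{0,1\}\quad\forall v\in V.\tag{3}$$

Let $P$ be the convex hull of its feasible vectors. Subsets of $k$-plexes are $k$-plexes, so $0\le y\le x$ and $x\in P$ imply $y\in P$. Also, $P$ is full-dimensional, since it contains $0$ and the unit vectors.

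**Theorem 1 (Huang, 2019)** *Every set of more than $2^{m-1}$ vertices of $Q_m$ induces a subgraph of maximum degree at least $\sqrt m$.*

Since $\sqrt r>d$, the *subcube inequalities*

$$x(C)\le 2^{r-1}\quad\text{for every subcube } C \text{ of dimension } r\tag{4}$$

are valid for $P$. Summing them over a partition of $V$ gives $x(V)\le N/2$. Each parity class is a $k$-plex, so $\omega_k(H_n)=N/2$.

**Definition 2** *A branch-and-cut tree is a finite rooted binary tree with the following data.*

1. *Each internal node has a disjunction $\pi^Tx\le\pi_0$ or $\pi^Tx\ge\pi_0+1$, with $\pi,\pi_0$ integral. Each child receives one of these two branching inequalities.*
2. *Each node may add any number of cuts. A cut is an inequality satisfied by every $k$-plex that satisfies the branching inequalities on the path to that node.*

*The relaxation at a node consists of (2), the bounds $0\le x\le\mathbf 1$, and all cuts and branching inequalities on the path to it. The tree is complete if no leaf relaxation has a point with $x(V)\ge N/2+1$.*

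This model gives the algorithm the optimal value, lets it round bounds down, and charges nothing for finding cuts or disjunctions. Cuts need only be locally valid.

## 3 Polyhedral Study

The point $\frac12\mathbf 1$ is the average of the two parity classes, so it lies on the optimal face of $P$. This section examines $P$ near that point.

### 3.1 Subcube Inequalities

Define the convex, centrally symmetric set
$$K=\left\{p\in\mathbb R^V:\ \tfrac12(\mathbf 1+\chi p)\in P\ \text{ and }\ \tfrac12(\mathbf 1-\chi p)\in P\right\}.$$
The next lemma uses the correspondence of Gotsman and Linial [1992] between Boolean functions and induced subgraphs, and the block functions that underlie the construction of Chung et al. [1988].

**Lemma 1** *If $C$ is a subcube of codimension at most $d^2$, then $2^{-d}\mathbf 1_C\in K$.*

PROOF. Say that a function on $V$ has sensitivity at most $d$ if every vertex has at most $d$ neighbors with a different value. Let $f:V\to\{-1,1\}$ be such a function. Adjacent vertices of the set $\{v:f(v)=\chi(v)\}$ have different values of $f$, so this set is a $k$-plex. Its characteristic vector is $\frac12(\mathbf 1+\chi f)$. The same applies to $-f$, and hence $f\in K$. A 0-1 function $\zeta$ of sensitivity at most $d$ is the average of $\mathbf 1$ and $2\zeta-\mathbf 1$, so it too lies in $K$.

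Divide the prescribed coordinates of $C$ into nonempty blocks $B_1,\dots,B_\ell$, with $\ell\le d$ and $|B_j|\le d$. For $b\in\{0,1\}^{B_j}$, let $\zeta_{j,b}(v)$ be $0$ if $v$ agrees with $b$ on $B_j$, and $1$ otherwise.

Every product $\zeta=\prod_j\zeta_{j,b_j}$ has sensitivity at most $d$. Indeed, if $\zeta(v)=0$, then $v$ agrees with some $b_j$, and only a coordinate in that block can change the value. If $\zeta(v)=1$, then at most one coordinate in each block can change it. Thus all these products lie in $K$.

Let $c_j$ be the pattern prescribed by $C$ on $B_j$, and put $m_j=2^{|B_j|}$. Since $\sum_b\zeta_{j,b}=(m_j-1)\mathbf 1$,
$$\mathbf 1_C=\prod_{j=1}^{\ell}(\mathbf 1-\zeta_{j,c_j})=\prod_{j=1}^{\ell}\Bigg(\frac1{m_j-1}\sum_{b\ne c_j}\zeta_{j,b}-\frac{m_j-2}{m_j-1}\,\zeta_{j,c_j}\Bigg).$$
The absolute values of the coefficients in each factor sum to at most $2$. Expanding expresses $\mathbf 1_C$ as a combination of elements of $K$ with absolute coefficient sum at most $2^d$. The claim follows because $K$ is convex and symmetric. $\square$

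**Theorem 2** *Every subcube inequality (4) induces a facet of $P$.*

PROOF. The face $\{x\in P:x(C)=2^{r-1}\}$ is nonempty and proper. Suppose that $a^Tx=b$ holds on it. It suffices to show that $a$ is a multiple of $\mathbf 1_C$.

Let $v\notin C$, and let $S$ consist of the vertices of $C$ with the same parity as $v$. Both $S$ and $S\cup\{v\}$ are $k$-plexes on the face. Hence $a_v=0$.

Now let $uv$ be an edge of $C$. Prescribe the other $r-1=d^2$ free coordinates of $C$ to have their values in $u$, and leave all remaining coordinates of $V$ free. This gives a subcube $C'$ with $C'\cap C=\{u,v\}$. By Lemma 1, the two points $\frac12(\mathbf 1\pm2^{-d}\chi\mathbf 1_{C'})$ belong to $P$. They lie on the face because $\chi(u)+\chi(v)=0$. Subtracting their equations gives $a_u=a_v$. Since $C$ is connected, $a$ is constant on $C$. $\square$

### 3.2 Sparse Inequalities

**Definition 3** *A set $W\subseteq V$ has margin $\varepsilon>0$ if $(\frac12+\varepsilon)\mathbf 1_W\in P$.*

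In that case no valid inequality supported in $W$ cuts off $(\frac12+\varepsilon)\mathbf 1$. A set with margin $\varepsilon$ also has every smaller positive margin. By (4), a subcube with $\sigma$ vertices has no margin. We show that every smaller set has one.

The following lemma is the partial identification argument of Wigderson and Yehudayoff [2016], with a proof included for completeness. Its last assertion is the classical bound for null designs [Frankl and Pach, 1983].

**Lemma 2** *Let $W$ be a nonempty set of fewer than $2^r$ vertices in a cube of any dimension, and let $\psi:W\to[-1,1]$. There are subcubes $C_w$ of codimension at most $r-1$ and reals $c_w$, for $w\in W$, such that*
$$\sum_{w\in W}c_w\mathbf 1_{C_w}=\psi\ \text{ on }W,\qquad\sum_{w\in W}|c_w|\le2^{r^2}.$$
*Consequently, a nonzero function that sums to zero on every subcube of codimension at most $r-1$ has at least $2^r$ nonzero values.*

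PROOF. Call a subcube of codimension $j$ *thin* if it contains at most $2^{-j}|W|$ points of $W$. The whole cube is thin. For $w\in W$, choose a thin subcube $C_w\ni w$ of largest codimension $j(w)$. Since $1\le2^{-j(w)}|W|$, we have $j(w)\le r-1$.

Suppose that $w'\in C_w\cap W$ and $w'\ne w$. Split $C_w$ along a coordinate in which they differ. The half containing $w$ is not thin, so the other half is thin. Therefore $j(w')>j(w)$.

Write the matrix with entries $\mathbf 1_{C_w}(w')$, for $w,w'\in W$, as $I+L$. The preceding paragraph shows that $L^r=0$. Hence $c^T=\psi^T\sum_{i<r}(-L)^i$ solves $c^T(I+L)=\psi^T$. The row sums of $L$ are at most $|W|-1$, so
$$\|c\|_1\le|W|\sum_{i<r}(|W|-1)^i\le|W|^r\le2^{r^2}.$$

Finally, suppose that a function $\varphi$ as in the last assertion had a support $W$ of size less than $2^r$. Interpolate $\psi=\operatorname{sign}\varphi$ on $W$ and take the inner product with $\varphi$. This gives $\sum_w|\varphi(w)|=0$, a contradiction. $\square$

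**Theorem 3** *The following sets $W\subseteq V$ have a margin.*

1. *If $|W|<\sigma$, then $W$ has margin $2^{-r^2-k}$.*
2. *If $W$ lies in a ball of radius $d^2$, then $W$ has margin $2^{-k}(2n+1)^{-d^2}$.*
3. *If $|W|=\sigma$ and $W$ is not a subcube, then $W$ has margin $\eta_k$, where $\eta_k>0$ depends only on $k$.*

PROOF. Suppose that $p$ agrees with $\chi$ on $W$ and is a combination of characteristic vectors of subcubes of codimension at most $d^2$, with absolute coefficient sum at most $\Lambda$. By Lemma 1, $p/(2^d\Lambda)\in K$. The point $\frac12(\mathbf 1+\chi p/(2^d\Lambda))$ of $P$ equals $\frac12+2^{-k}/\Lambda$ on $W$. Setting its other coordinates to zero shows that $W$ has margin $2^{-k}/\Lambda$.

For part 1, Lemma 2 with $\psi=\chi$ supplies $p$, with $\Lambda=2^{r^2}$.

For part 2, let $c$ be the center of the ball. For a set $D$ of coordinates, let $C_D=\{v:v_i\ne c_i\ \forall i\in D\}$. By the binomial theorem,
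$$p=\chi(c)\sum_{|D|\le d^2}(-2)^{|D|}\mathbf 1_{C_D}$$
agrees with $\chi$ on the ball. We may take $\Lambda=(2n+1)^{d^2}$.

For part 3, note that the margins of $W$ depend only on the isomorphism type of $Q_n[W]$. There are finitely many graphs on $\sigma$ vertices, so it suffices to show that $W$ has some margin. If $Q_n[W]$ is disconnected, this follows from part 1, since a union of $k$-plexes from different components is a $k$-plex.

Suppose, then, that $Q_n[W]$ is connected and that $W$ has no margin. The point $\frac12\mathbf 1_W$ lies on the boundary of the convex hull, in $\mathbb R^W$, of the $k$-plexes inside $W$. Hence some nonzero $a$ supported in $W$ satisfies $a^Tx\le\frac12a^T\mathbf 1$ on $P$. By the definition of $K$, the function $\varphi=\chi a$ is orthogonal to $K$. By Lemma 1 it sums to zero on every subcube of codimension at most $r-1$. By Lemma 2 its support is all of $W$.

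Let $W$ contain an edge of direction $i$. Summing $\varphi$ over coordinate $i$ gives a function on $Q_{n-1}$ that has the same vanishing property and fewer than $2^r$ nonzero values. By Lemma 2 this function is zero. Thus $W$ is closed under flipping coordinate $i$. This holds for every direction that occurs in the connected graph $Q_n[W]$, so $W$ is a subcube, contrary to assumption. $\square$

## 4 Size of Branch & Cut Trees

### 4.1 A Lower Bound

**Theorem 4** *Let $0<\varepsilon\le d/(4n)$ and $q\ge1$. Consider a complete branch-and-cut tree in which the support of every cut and every disjunction has margin $\varepsilon$, and every disjunction has at most $q$ nonzero coefficients. The tree has at least $n^t$ leaves, where*
$$t=\left\lfloor\frac{\varepsilon N}{4qn}\right\rfloor.$$

PROOF. Assume $t\ge1$. A *state* at a node is a pair $(F,R)$ such that

- $F$ is a $k$-plex and $R\subseteq V\setminus(F\cup\Gamma(F))$;
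- for every $k$-plex $S\subseteq R$, the $k$-plex $F\cup S$ satisfies all branching inequalities on the path to the node.

The pair $(\emptyset,V)$ is a state at the root.

We first show that $x=\mathbf 1_F+(\frac12+\varepsilon)\mathbf 1_R$ lies in the relaxation of any node with state $(F,R)$. Constraint (2) is trivial when $x_v=0$. A vertex of $F$ has at most $d$ neighbors in $F$ and none in $R$, so (2) holds there. A vertex of $R$ has no neighbor in $F$, so for it (2) follows from $(2n-d)(\frac12+\varepsilon)\le n$.

Now consider a cut or branching inequality of the relaxation, with support $W$. Write $(\frac12+\varepsilon)\mathbf 1_W$ as a convex combination of characteristic vectors of $k$-plexes $S_i$. Each set $F\cup(S_i\cap R)$ satisfies the inequality. The same convex combination of these sets agrees with $x$ on $W$, so $x$ satisfies it too.

If $|V\setminus R|\le3qnt$, then
$$x(V)\ge(\tfrac12+\varepsilon)|R|\ge N/2+\varepsilon N-3qnt\ge N/2+1,\tag{5}$$
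and the node is not a leaf.

Take a binary word with $t$ ones and $nt$ zeros. We use it to descend from the root while maintaining a state. Let $B$ be the support of the current disjunction. If all the sets $F\cup S$ lie on one side, move to that child and keep the state. Otherwise read the next letter of the word.

- On a $0$, move to the side containing $F$, and replace $R$ by $R\setminus B$.
- On a $1$, choose a $k$-plex $S\subseteq R$ with $F\cup S$ on the other side. Move to that side, and replace $(F,R)$ by $\big(F\cup(S\cap B),\ R\setminus(B\cup\Gamma(B))\big)$.

In each case, the $k$-plexes described by the new pair are among those described by the old pair. They agree on $B$ with $F$ in the first case and with $F\cup S$ in the second. So the new pair is a state at the chosen child.

A zero removes at most $q$ vertices from $R$, and a one removes at most $q(n+1)$. The total is at most $3qnt$. By (5), the whole word is read without reaching a leaf. Two different words lead into disjoint subtrees at their first differing letter. Hence there are at least $\binom{(n+1)t}{t}\ge n^t$ leaves. $\square$

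### 4.2 A Matching Upper Bound

We now construct a tree that uses no cuts and branches only on single variables. At a node, let $Z$ be the set of vertices fixed to zero, and let $U=V\setminus Z$. Call the node *open* if its relaxation has a point with $x(V)>N/2$. Put $\delta=1/(4r^2)$.

As in the method of Kleitman and Winston [1982], we branch on vertices of high degree in $Q_n[U]$. Fixing such a vertex to one removes $\Omega(n)$ vertices from $U$, so this can happen $O(N/n)$ times on a path. To match Theorem 4 we must reduce this number to $O(N/n^2)$. The first lemma shows that the process may stop once all degrees are small.

**Lemma 3** *If $Q_n[Y]$ has maximum degree at most $\delta n$, then every $x\in[0,1]^V$ satisfying (2) has $x(Y)\le N-|Y|$. In particular, $x(Y)\le N/2$.*

PROOF. Write $m_v=|\Gamma(v)\cap Y|$ and $\beta=\sum_{v\in Y}\max\{m_v-d,0\}$.

Choose a set of $r$ directions uniformly at random, and partition $V$ into the subcubes with these free directions. Delete from $Y$ every vertex that has more than $d$ neighbors in $Y$ within its own subcube. By Theorem 1, at most $N/2$ vertices remain. Taking expectations and using $\binom m{d+1}\le m^d\max\{m-d,0\}$, we obtain
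$$|Y|-\frac N2\le\sum_{v\in Y}\binom{m_v}{d+1}\Big(\frac rn\Big)^{d+1}\le\frac{\delta^dr^{d+1}\beta}{n}\le\frac\beta{4n}.\tag{6}$$

Put $y=\mathbf 1-x$. Constraint (2) gives $m_v-d\le ny_v+y(\Gamma(v)\cap Y)$, and the right side is nonnegative. Summing over $Y$ yields $\beta\le2n\,y(Y)$. With (6), this gives $y(Y)\ge2|Y|-N$, which is the first assertion. Averaging it with $x(Y)\le|Y|$ gives the second. $\square$

We choose the branching vertices with a least-squares potential, in the spirit of mistake bounds in online learning. Let $M$ be the averaging operator
$$(Mw)_v=\frac1n\sum_{u\in\Gamma(v)}w_u.$$
It is symmetric, with eigenvalues in $[-1,1]$, and
$$n\langle w,(I+M)w\rangle=\sum_{uv\in E(Q_n)}(w_u+w_v)^2.\tag{7}$$
For $Z\subseteq V$, define
$$\Phi_Z(w)=\|w\|_2^2+n\langle w,(I+M)w\rangle+n\sum_{u\in Z}\big(1-(Mw)_u\big)^2.$$
This quadratic has a unique minimizer $w^Z\in\mathbb R^V$. Its minimum $\Phi(Z)$ is nonnegative and nondecreasing in $Z$. Call a vertex $u$ *heavy* (for $Z$) if $(Mw^Z)_u\le\frac12$, and *light* otherwise.

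**Lemma 4** *The potential has the following properties.*

1. *At an open node, $\Phi(Z)\le13dN$.*
2. *If $T\subseteq V\setminus Z$ consists of at most $n$ heavy vertices, then $\Phi(Z\cup T)\ge\Phi(Z)+n|T|/16$.*
3. *At an open node with $|U|\ge N/2+312dN/n$, some vertex of $U$ has more than $\delta n$ heavy neighbors in $U$.*

PROOF. In parts 1 and 3, let $x$ be a point of the relaxation with $x(V)>N/2$.

*Part 1.* Put $z=2x-\mathbf 1$ and $\xi=(I+M)z$. Constraint (2) gives $\xi_v\le2dx_v/n\le2d/n$. Also $\sum_v\xi_v=2\sum_vz_v>0$. Hence $\|\xi\|_1\le4dN/n$.

We have $|z_v|\le1$ and $|\xi_v|\le2$ for all $v$. For $u\in Z$ we have $z_u=-1$, so $(1-(Mz)_u)^2=\xi_u^2\le2|\xi_u|$. Therefore
$$\Phi(Z)\le\Phi_Z(z)\le N+n\|\xi\|_1+2n\|\xi\|_1\le13dN.$$

*Part 2.* Assume $T\ne\emptyset$. Write an arbitrary vector as $w=w^Z+h$, and put $\rho_u=1-(Mw)_u$. The gradient of $\Phi_Z$ vanishes at $w^Z$, and its last two terms are convex. Thus $\Phi_Z(w)\ge\Phi(Z)+\|h\|_2^2$, and
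$$\Phi_{Z\cup T}(w)\ge\Phi(Z)+\|h\|_2^2+n\sum_{u\in T}\rho_u^2.\tag{8}$$
Two distinct vertices of a cube have at most two common neighbors, so
$$\|M\mathbf 1_T\|_2^2\le\frac{n|T|+2|T|^2}{n^2}\le\frac{3|T|}n.$$
The vertices of $T$ are heavy. By the Cauchy–Schwarz inequality,
$$\frac{|T|}2\le\sum_{u\in T}\big(1-(Mw^Z)_u\big)=\langle M\mathbf 1_T,h\rangle+\sum_{u\in T}\rho_u\le\Big(\frac{4|T|}n\Big)^{1/2}\Big(\|h\|_2^2+n\sum_{u\in T}\rho_u^2\Big)^{1/2}.$$
Squaring and substituting into (8) proves the claim.

*Part 3.* Suppose that no such vertex exists. Write $\Phi=\Phi(Z)$ and $g=Mw^Z$. An edge $uv$ with two light ends has $(g_u+g_v)^2>1$. By (7) and the bound on the eigenvalues of $M$, the number of these edges is at most
$$n\langle g,(I+M)g\rangle\le n\langle w^Z,(I+M)w^Z\rangle\le\Phi.$$
Each heavy vertex of $Z$ contributes at least $n/4$ to $\Phi$, so these vertices meet at most $4\Phi$ edges.

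Let $X$ be the set of light vertices of $U$. Each vertex of $X$ has at least $(1-\delta)n\ge n/2$ neighbors that are light or are heavy vertices of $Z$. Thus $|X|n/2\le2\Phi+4\Phi$, and part 1 gives $|X|\le156dN/n$.

The set $Y=U\setminus X$ induces maximum degree at most $\delta n$. By Lemma 3,
$$N/2<x(X)+x(Y)\le|X|+N-|Y|.$$
Hence $|U|=|X|+|Y|<N/2+2|X|\le N/2+312dN/n$, a contradiction. $\square$

**Theorem 5** *For fixed $k\ge2$ and $n\to\infty$, there is a complete tree with $2^{O(N\log n/n^2)}$ nodes that uses no cuts and branches only on single variables.*

PROOF. Assume $\delta n\ge2d$. Every node that is not open is made a leaf. Otherwise we branch in rounds. A round starts at an open node by choosing $v\in U$ and a set $T_0\subseteq\Gamma(v)\cap U$ with $|T_0|>\delta n$, as follows.

- *First kind:* if $|U|\ge N/2+312dN/n$, choose them so that $T_0$ consists of heavy vertices. This is possible by part 3 of Lemma 4.
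- *Second kind:* otherwise, choose them arbitrarily. A choice exists, since otherwise Lemma 3 with $Y=U$ would show that the node is not open.

Branch on $x_v$, unless it is already fixed to one. On the branch $x_v=0$ the round ends. If $x_v=1$, branch successively on all unfixed vertices of $T_0$, and call the round *long*.

By (2), the relaxation becomes infeasible once $v$ and $d+1$ of its neighbors are fixed to one. So a round fixes at most $d+2$ variables to one. Moreover, a long round that ends at an open node moves at least $\delta n-d\ge\delta n/2$ vertices of $T_0$ into $Z$. Every round ending at an open node enlarges $Z$, so the construction terminates in a complete tree.

Fix a path from the root to a leaf, and count its long rounds that end at open nodes. By part 2 of Lemma 4, each one of the first kind increases $\Phi(Z)$ by at least $\delta n^2/32$. By part 1, there are at most $416dN/(\delta n^2)$ of them. Each one of the second kind decreases $|U|$ by at least $\delta n/2$, and $|U|>N/2$ at open nodes. So there are at most $624dN/(\delta n^2)$ of these.

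Allowing for the last round, the number of variables fixed to one on the path is at most
$$m=(d+2)\left\lceil\frac{1040\,dN}{\delta n^2}+1\right\rceil=\Theta(N/n^2).$$
A leaf is determined by its set of variables fixed to one. For large $n$, the number of leaves is therefore at most
$$\sum_{i\le m}\binom Ni\le(eN/m)^m=2^{O(N\log n/n^2)}.\qquad\square$$

### 4.3 The Threshold

**Theorem 6** *Fix $k\ge2$. For $s\ge1$, let $\tau_s(n)$ be the least number of nodes in a complete branch-and-cut tree for $H_n$ whose cuts and disjunctions have at most $s$ nonzero coefficients. Then, as $n\to\infty$,*
$$\tau_s(n)=\begin{cases}2^{\Theta(N\log n/n^2)}&\text{if } s<2^{(k-1)^2+1},\\[2pt]1&\text{if } s\ge2^{(k-1)^2+1}.\end{cases}$$
*The implied constants depend only on $k$. The bounds of the first case also hold for $s=\sigma$ if no cut or disjunction may have an $r$-dimensional subcube as its support.*

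PROOF. If $s\ge\sigma$, add the inequalities (4) at the root. In the other cases, Theorem 5 gives the upper bound. By parts 1 and 3 of Theorem 3, every permitted support has margin $d/(4n)$ once $n$ is large. Theorem 4 with $\varepsilon=d/(4n)$ and $q=\sigma$ gives the lower bound. $\square$

Two extensions follow from the explicit margins.

**Corollary 1** *Consider complete trees for $H_n$ whose disjunctions have fewer than $\sigma$ nonzero coefficients, and let $n\to\infty$.*

1. *Fix $k\ge2$. If every cut either has fewer than $\sigma$ nonzero coefficients or is supported in a ball of radius $(k-1)^2$, the tree has $2^{\Omega(N\log n/n^r)}$ nodes.*
2. *Let $2\le k=o(n^{1/4})$. If every cut has fewer than $\sigma$ nonzero coefficients, the tree has at least $2^{N^{1-o(1)}}$ nodes.*

PROOF. Apply Theorem 4 with $q=\sigma$. In the first case, Theorem 3 allows $\varepsilon=\Theta(n^{-d^2})$. In the second, it allows $\varepsilon=\min\{2^{-r^2-k},d/(4n)\}=2^{-o(n)}$, and $\sigma=2^{o(n)}$. $\square$

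The radius in part 1 is also best possible, since each inequality (4) is supported in a ball of radius $(k-1)^2+1$.

## 5 On the Known Inequalities

Balasundaram et al. [2006] derive valid inequalities from independent sets, holes and co-$k$-plexes of the input graph. Each parity class is a clique of $H_n$, so an independent set of $H_n$ has at most two vertices. There is also no hole of length at least five, since such a cycle cannot be covered by two cliques. Thus the first two families are empty on $H_n$ for $k\ge2$.

A co-$k$-plex of $H_n$ is a set inducing maximum degree at most $k-1$ in $H_n$. It contains at most $k$ vertices of each parity, so the corresponding inequality has at most $2k$ nonzero coefficients.

**The case $k=2$.** The maximal co-2-plexes of $H_n$ with at least three vertices are the squares of $Q_n$. Hence (4) coincides with the co-2-plex inequalities, and this case of Theorem 2 is contained in Theorem 5 of Balasundaram et al. [2006]. Adding $64$ disjoint squares solves *hamming8-2* at the root, and adding $256$ solves *hamming10-2*. Their implementation, however, generates only independent set cuts. Its variable fixing rule produces local cuts with one nonzero coefficient. Its peeling step removes nothing, because the degree $N-1-n$ of $H_n$ exceeds $N/2-k$. Apart from reductions internal to the solver, the algorithm therefore falls under the first case of Theorem 6, whatever variable selection rule it uses.

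**The case $k\ge3$.** Now $2k<\sigma$, so even exact separation of all three families leaves the lower bound in force. The facets of Theorem 2 take the place of the co-$k$-plex inequalities. For $k=3$ they involve $32$ variables. For $k=4$ they involve $1024$, and on *hamming10-2* the optimal bound $x(V)\le512$ is itself a facet.

## 6 Conclusion and Future work

For every fixed $k\ge2$, we have determined the number of nonzero coefficients at which cuts make the maximum $k$-plex problem on hypercube complements easy. Below $2^{(k-1)^2+1}$, cuts and disjunctions do not change the order of the logarithm of the optimal tree size. At that number, the subcube facets remove the need to branch.

The bounds on tree size are asymptotic and give no useful node counts for $n=8$ or $n=10$. They do not cover extended formulations, symmetry-based pruning, or arbitrary dense cuts and disjunctions. It would be interesting to find the Chvátal rank and the Sherali–Adams rank of (4) as functions of $k$. Another question is whether the margin $2^{-r^2-k}$ in Theorem 3 can be improved to $2^{-O(r)}$, which would extend part 2 of Corollary 1 to all $k=o(\sqrt n)$.
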